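\documentclass[a4paper]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\comp}{comp}
\DeclareMathOperator{\Prod}{Prod}
\DeclareMathOperator{\nand}{nand}

\title{Non-Ground Clause Learning Gives Exponentially Shorter Refutations of Quantifier-Free SMT Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Non-ground clause learning was brought into SMT solving to deal with quantifiers.
We show that it also shortens refutations of problems that have no quantifiers.
We construct ground clause sets of size $O(n)$ in linear real or integer arithmetic that the calculus ICLF of Briefs and Weidenbach refutes in polynomial size with $O(n)$ conflicts, learning only non-redundant clauses.
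Refuting them from ground theory lemmas takes $2^{\Omega(n)}$ lemmas, even if the lemmas contain arbitrary new linear atoms and propositional reasoning is free.
We then prove a general upper bound: after a conservative extension of the input of linear size, ICLF has polynomial-size refutations of all unsatisfiable ground problems of linear real arithmetic if and only if extended resolution is polynomially bounded.
For equality with uninterpreted functions, we obtain an exponential speed-up over ground resolution with theory lemmas.
For difference logic, the speed-up is at most polynomial.
Our short runs use non-ground theory lemmas and fresh constants.
We prove that they exist and do not give a method to find them.
\end{abstract}

\section{Introduction}\label{sec:intro}
Solvers for quantifier-free Satisfiability Modulo Theories (SMT) divide their work between two components.
A theory solver supplies valid ground clauses, and a propositional engine shows that these clauses contradict the input.
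Both CDCL(T)~\cite{NOT06} and MCSAT~\cite{MJ13} produce refutations of this kind.
If the lemmas may only use atoms of the input, exponentially many of them can be necessary~\cite{BDM08,HHK15}.
The usual remedy is to admit new ground atoms, which leads to the strong proof system $\mathrm{Res}^*(\T)$ of Robere, Kolokolova and Ganesh~\cite{RKG18}.

Briefs and Weidenbach~\cite{BW26} recently proposed the calculus ICLF, which searches on ground instances but analyzes conflicts on the non-ground clauses behind them.
It is aimed at quantified input, where non-ground reasoning is known to give exponentially shorter proofs~\cite{NV08}.
ICLF also lets the theory solver return lemmas with variables, and its authors name the production of useful lemmas of this kind as a central challenge.
We ask how much such lemmas add to the power of an SMT solver.
Ground input isolates this question, because there the theory lemmas are the only source of variables.
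One might expect them to add nothing, as the input offers nothing to instantiate.
In fact, they act as an extension rule.

For example, let $y$ and $z$ be constants, and suppose that the solver has learned a clause $\neg(w\le y)\lor\neg(w\le z)\lor C(w)$ with a variable $w$.
It can instantiate $w$ with $y$ in one branch of the search and with $z$ in another.
In effect, it has reasoned once about $\min(y,z)$, a term that linear arithmetic does not have.
A clause with $n$ such variables stands for $2^n$ ground clauses.
Nevertheless, if the variables can be removed one at a time, only $2n$ instances are needed.

Our first result turns this idea into a separation.
The formulas state that the entries of a selected submatrix have the same sum by rows as by columns.
ICLF refutes them with linearly many conflicts [Theorem~\ref{thm:upper}].
For suitable sparse matrices, exponentially many ground lemmas are needed to make them propositionally unsatisfiable, whichever linear atoms the lemmas use [Theorem~\ref{thm:lower}, Corollary~\ref{cor:separation}].
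This holds over the reals and over the integers.
Hence no improvement of the propositional engine, and no rule for inventing ground linear atoms, can replace non-ground learning.

Our second result shows that the effect is not special to these formulas.
We extend an arbitrary ground problem $N$ of linear real arithmetic by indicator constants for its atoms and a symbolic bound on its constants.
On the resulting set $N^+$, ICLF simulates extended resolution on a polynomial-size propositional encoding of $N$ [Theorem~\ref{thm:er}].
For propositional $N$, there is also a simulation in the other direction [Theorem~\ref{thm:converse}].
Thus ICLF is polynomially bounded on the sets $N^+$ exactly if extended resolution is polynomially bounded, whereas ground lemmas provably do not suffice on these sets [Corollary~\ref{cor:bounded}].

Finally, the gain depends on the theory.
For equality with uninterpreted functions, ICLF is exponentially stronger than $\mathrm{Res}^*(\T)$ on ground input [Theorem~\ref{thm:euf}].
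For difference logic, it is not [Theorem~\ref{thm:dl}].
All our upper bounds assert the existence of short runs, and these runs use fresh constants.
They follow a first-order aware strategy, the stricter of the two kinds of strategy in~\cite{BW26}.

Section~\ref{sec:prelim} fixes the proof systems and provides three tools.
We prove the separation in Section~\ref{sec:separation} and the simulation of extended resolution in Section~\ref{sec:simulation}.
Section~\ref{sec:other} treats the remaining theories and discusses related work.

\section{Preliminaries}\label{sec:prelim}
We use the notation of~\cite{BW26}.
Clauses are sets of literals, $\bot$ is the empty clause, and $\comp(L)$ is the complement of $L$.
For a set $K$ of literals, $K\to C$ denotes the clause $\{\comp(L)\mid L\in K\}\cup C$.
We write $L\to C$ if $K=\{L\}$.
A \emph{tautology} is a clause with two complementary literals.
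A \emph{theory lemma} is a clause whose universal closure is valid in the theory $\T$.
Signatures contain propositional symbols and infinitely many \emph{free constants}, both of which $\T$ leaves uninterpreted.
The unknowns of a quantifier-free problem are free constants, so such a problem is a ground clause set.
Input sets do not contain $\bot$.
The \emph{size} of an object is its number of symbols, with numbers written in binary.

In linear real arithmetic (LRA) and linear integer arithmetic (LIA), terms are linear expressions, and they are compared by $\le$, $<$ or $=$.
Without loss of generality, the arithmetic atoms of an \emph{input} set use only $\le$.
In an input set, $C\lor s\doteq t$ abbreviates the two clauses $C\lor s\le t$ and $C\lor t\le s$.

An ICLF state contains a clause set, a set $G$ of ground instances $C\cdot\sigma$ of its clauses, a trail of ground literals, and possibly a conflict $D\cdot\tau$.
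We recall the rules that our runs use and refer to~\cite[Section~3]{BW26} for the full calculus.
$\T$-Learn adds a theory lemma to the clause set.
Instantiate and InstanceDel add and remove elements of $G$, and we apply them only when the trail is empty.
Decide, Propagate and Conflict act on $G$ as in CDCL.
Factorize unifies two literals of $D$ that $\tau$ makes equal.
Resolve resolves $D$ with the non-ground reason of a propagated literal, after factorizing that literal in the reason.
Both rules use most general unifiers.
If $D\ne\bot$ and the trail contains a decision, BacktrackFOL can learn $D$ and empty the trail.
An \emph{ICLF refutation} is a run from the start state to the conflict $\bot$.
Its size is the total size of its states.

A run without the rule $\T$-Conflict is \emph{first-order aware}~\cite[Definitions~2 and~17]{BW26} if it meets two conditions.
First, no instance of a clause in the current clause set is ever false in a proper prefix of the trail, or in a trail that ends with a decision.
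Second, the last literal of the trail is resolved away before backtracking.
In such a run, every clause learned by backtracking is non-redundant~\cite[Theorem~18]{BW26}.

\begin{definition}[Refutations and Certificates]\label{def:refutation}
A \emph{derivation} from $N$ is a sequence of clauses, called \emph{lines}.
Each line $C$ is a clause of $N$, a theory lemma, a substitution instance of an earlier line, or the result of a \emph{cut}.
The latter means that there are a literal $L$ and earlier lines $C_1\subseteq C\lor L$ and $C_2\subseteq C\lor\comp(L)$.
A \emph{refutation} is a derivation of $\bot$.
It is \emph{ground} if all its lines are ground.

A \emph{ground certificate} for a ground set $N$ is a finite set $\Lambda$ of ground theory lemmas such that $N\cup\Lambda$ is propositionally unsatisfiable.
\end{definition}

Up to weakening, ground refutations are the refutations of $\mathrm{Res}^*(\T)$.
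The lemmas in a ground refutation form a ground certificate.
So do the lemmas and explanations in a run of CDCL(T) or MCSAT that reports unsatisfiability.
A certificate does not record the propositional reasoning, so lower bounds on certificates hold even for solvers with a SAT oracle.
They do not apply to methods that change the problem, such as bit-blasting or defining new constants by if-then-else terms.

The first part of the next lemma is a quantitative form of~\cite[Remark~22]{BW26}, from which the construction is taken.

\begin{lemma}[Runs and Refutations]\label{lem:runs}
\leavevmode
\begin{enumerate}
\item If $N$ has a refutation with $l$ lines and size $s$, then it has a first-order aware ICLF refutation with at most $l$ conflicts whose size is polynomial in $s$ and the size of $N$.
\item An ICLF refutation of $N$ of size $s$ yields a refutation of size polynomial in $s$.
This refutation is ground if $N$ and all theory lemmas of the run are ground.
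\end{enumerate}
\end{lemma}
\begin{proof}
For the first part, let $\gamma$ map the variables of the refutation to distinct free constants that occur neither in it nor in $N$.
These constants will occur in groundings only, never in the clause set.
Call a line $C$ \emph{covered} if some clause $C'$ of the current clause set has a ground instance $C'\sigma\subseteq C\gamma$.
Turning the new constants in $\sigma$ back into variables shows that $C'$ then subsumes $C$.
Hence instances of covered lines are covered.

We process the lines in order and make sure that each one is a tautology or covered.
Between two lines, the trail and $G$ are empty.
Input clauses and instances need no action, and theory lemmas are added by $\T$-Learn.
Let $C$ result from a cut of $C_1$ and $C_2$ on $L$, and assume that $C$ is neither a tautology nor covered.
Then no premise is a subset of $C$, so neither $L$ nor $\comp(L)$ occurs in $C$.
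The premises are therefore not tautologies, and they are covered by instances $C_1'\sigma_1$ and $C_2'\sigma_2$.
Since $C$ is not covered, the first contains $L\gamma$ and the second contains $\comp(L)\gamma$.

We add both instances to $G$ and decide the complements of all their other literals.
Those literals belong to $C\gamma$, so the decisions are consistent.
They falsify no instance of any current clause, because $C$ is not covered.
We propagate $L\gamma$ from the first instance and apply Conflict to the second.
Then we factorize exhaustively, resolve on $L\gamma$, and factorize exhaustively again.
The resulting conflict $D\cdot\tau$ satisfies $D\tau\subseteq C\gamma$.
As $\tau$ identifies no two literals of $D$, the clause $D$ is no larger than $C$.
If $D=\bot$, we are done.
Otherwise there is a decision on the trail, so we learn $D$ by BacktrackFOL and empty $G$ by InstanceDel.
Now $C$ is covered.
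The line $\bot$ is never covered, so the case $D=\bot$ occurs eventually.
The run is first-order aware and has polynomial size.

For the second part, Factorize is an instantiation, and Resolve consists of two instantiations and a cut.
Every clause that enters conflict analysis is an input clause, a theory lemma or an earlier conflict clause.
\end{proof}

From now on we can work with derivations.
Two derived rules keep them readable.

\begin{lemma}[Case Analysis]\label{lem:cases}
Assume that every $\T$-algebra and variable assignment that satisfy $C_1,\dots,C_r$ also satisfy $C$.
Then $C$ can be derived from $C_1,\dots,C_r$ in at most $1+(r+1)\prod_i|C_i\setminus C|$ lines.
\end{lemma}
\begin{proof}
If some $C_i$ is a subset of $C$, one cut suffices.
Otherwise, for $i=r,\dots,0$, we derive all clauses $\{L_1,\dots,L_i\}\to C$ with $L_j\in C_j\setminus C$.
For $i=r$, they are theory lemmas.
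Each clause for $i-1$ is obtained from $C_i$ by $|C_i\setminus C|$ cuts with clauses for $i$.
\end{proof}

We say that $C$ follows \emph{by cases} if the product is bounded by an absolute constant.
There may be any number of premises that have only one literal outside $C$.

\begin{lemma}[Variable Elimination]\label{lem:elim}
Let $\theta_0$ and $\theta_1$ be substitutions that do not change $C$.
Assume that $K\to C$ has been derived, as well as subclauses of $C\lor L\lor L'\theta_0$ and of $C\lor\comp(L)\lor L'\theta_1$ for every $L'\in K$.
Then $C$ can be derived in $2|K|+3$ further lines.
\end{lemma}
\begin{proof}
Instantiating $K\to C$ with $\theta_0$ and cutting the literals of $K\theta_0$ gives $C\lor L$.
In the same way, $\theta_1$ gives $C\lor\comp(L)$.
A last cut gives $C$.
\end{proof}

\section{The Separation}\label{sec:separation}
In this section, $\T$ is LRA or LIA.
Let $B$ be a bipartite graph with vertex set $V$, edge set $E$ and no isolated vertices.
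We call the vertices $i$ on one side \emph{rows} and the vertices $j$ on the other side \emph{columns}.
An edge $e=ij$ is the position of a matrix entry $x_e$.
Propositional symbols $p_i$ and $q_j$ select rows and columns.

\begin{definition}[Summation Formulas]\label{def:sum}
The ground clause set $S_B$ has free constants $x_e,y_e,z_e,u_i,v_j$.
For all rows $i$, columns $j$ and edges $e=ij$, it contains $0\le x_e$ and
\begin{align*}
p_i&\to y_e\doteq x_e, & \neg p_i&\to y_e\doteq 0,\\
q_j&\to z_e\doteq x_e, & \neg q_j&\to z_e\doteq 0,\\
p_i&\to u_i\doteq\textstyle\sum_{e\ni i}z_e, & \neg p_i&\to u_i\doteq 0,\\
q_j&\to v_j\doteq\textstyle\sum_{e\ni j}y_e, & \neg q_j&\to v_j\doteq 0.
\end{align*}
It also contains the \emph{goal clause} $\neg\big(\sum_i u_i\le\sum_j v_j\big)$.
\end{definition}

The set $S_B$ has size $O(|E|)$.
It is unsatisfiable, because both sides of the goal equal the sum of the entries whose row and column are selected.
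No constant of $S_B$ names the contribution of a single entry to that sum.
The short refutation uses a variable for it.

\begin{theorem}[Short Non-Ground Refutations]\label{thm:upper}
Modulo LRA or LIA, $S_B$ has a first-order aware ICLF refutation with $O(|E|)$ conflicts and size polynomial in $|E|$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:runs}, it suffices to give a refutation with $O(|E|)$ lines, each of size $O(|E|)$.
Let the rows be $1,\dots,n$, and take a variable $w_e$ for every edge.
Define
\[
K_i=\{w_e\le y_e,\ w_e\le z_e\mid e\ni i\}\cup\Big\{u_i\le\sum_{e\ni i}w_e\Big\},
\qquad C_i=(K_1\cup\dots\cup K_i\to\bot).
\]

We first derive $C_n$.
For a column $j$, let $A_j$ be the atom $\sum_{e\ni j}w_e\le v_j$.
The clause $C_n\lor\neg q_j\lor A_j$ follows by cases from $q_j\to\sum_{e\ni j}y_e\le v_j$.
The clause $C_n\lor q_j\lor A_j$ follows by cases from $\neg q_j\to0\le v_j$ and the clauses $\neg q_j\to z_e\le0$ for $e\ni j$.
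A cut gives $C_n\lor A_j$.
The literals of all $K_i$ and the atoms $A_j$ together imply $\sum_iu_i\le\sum_ew_e\le\sum_jv_j$.
Hence $C_n$ follows by cases from the clauses $C_n\lor A_j$ and the goal clause.
This takes $O(|E|)$ lines.

Next we derive $C_{i-1}$ from $C_i=(K_i\to C_{i-1})$.
We apply Lemma~\ref{lem:elim} with $L=p_i$ and
\[
\theta_0=\{w_e\mapsto0\mid e\ni i\},\qquad\theta_1=\{w_e\mapsto z_e\mid e\ni i\}.
\]
These variables do not occur in $C_{i-1}$.
For $\theta_0$, we use the clauses $\neg p_i\to0\le y_e$, $0\le z_e$ and $\neg p_i\to u_i\le0+\dots+0$.
For $\theta_1$, we use $p_i\to z_e\le y_e$, $z_e\le z_e$ and $p_i\to u_i\le\sum_{e\ni i}z_e$.
Each of them follows by cases from at most four input clauses.
The number of lines for this step is thus linear in the degree of $i$.
After $n$ steps we reach $C_0=\bot$.
\end{proof}

The lower bound needs $B$ to be well connected.

\begin{definition}
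The graph $B$ is \emph{$\kappa$-robust} if deleting fewer than $\kappa$ vertices always leaves a connected component with more than $|V|/2$ vertices.
\end{definition}

\begin{example}\label{ex:robust}
The complete bipartite graph $K_{n,n}$ is $n$-robust.
For a sparse example, there are constants $d$ and $\eta>0$ and arbitrarily large $d$-regular bipartite graphs in which every set $W$ of at most $|V|/2$ vertices has at least $\eta|W|$ outgoing edges~\cite{HLW06}.
Assume that deleting a set $D$ leaves only components with at most $|V|/2$ vertices.
Their outgoing edges all end in $D$, so $d|D|\ge\eta(|V|-|D|)$.
These graphs are therefore $\Omega(|V|)$-robust and have $O(|V|)$ edges.
\end{example}

For every selection of rows and columns, we will construct a propositional model of $S_B$ that also assigns values to all new atoms.
We then show that a valid lemma can exclude only an exponentially small fraction of these models.

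\begin{theorem}[Ground Certificates Are Large]\label{thm:lower}
Let $B$ be $\kappa$-robust for an integer $\kappa\ge2$.
Modulo LRA or LIA, every ground certificate for $S_B$ contains at least $(4/3)^\kappa$ lemmas.
\end{theorem}
\begin{proof}
Note that $\kappa\ge2$ implies $|V|\ge3$.
Let $\Lambda$ be a ground certificate.
We replace every lemma by a minimal valid subclause and discard tautologies.
The result is still a certificate, and no propositional symbol occurs in it.

Every arithmetic atom can be read as $h+c\bowtie0$, where $h$ is a homogeneous linear form in the free constants, $c$ is a number and ${\bowtie}\in\{\le,<,=\}$.
We call $h$ the \emph{form} of the atom and write $h[a]$ for the coefficient of the constant $a$.
A form $h$ \emph{labels} row $i$ with $h[u_i]$ and column $j$ with $-h[v_j]$.
Let $t(h)$ be the label carried by more than half of the vertices, and let $t(h)=0$ if there is no such label.

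Let $\pi$ assign values in $\{0,1\}$ to all $p_i$ and $q_j$.
Given positive integers $\xi_e$, let $a_\pi$ be the point
\[
x_e=\xi_e,\quad y_e=p_i\xi_e,\quad z_e=q_j\xi_e,\quad
u_i=p_i\sum_{e\ni i}z_e,\quad v_j=q_j\sum_{e\ni j}y_e,
\]
where all other free constants are $0$.
Then $h(a_\pi)=\sum_{e=ij}h_e(p_i,q_j)\,\xi_e$ with
\begin{equation}\label{eq:he}
h_e(p,q)=h[x_e]+h[y_e]\,p+h[z_e]\,q+\big(h[u_i]+h[v_j]\big)\,pq.
\end{equation}
Call $h$ \emph{tight} at $\pi$ if $h_e(p_i,q_j)=0$ for all edges $e=ij$.
We fix the $\xi_e$ such that, for every $\pi$ and every form $h$ occurring in $S_B\cup\Lambda$, we have $h(a_\pi)=0$ only if $h$ is tight at $\pi$.
This only requires avoiding finitely many hyperplanes.

We extend $\pi$ to a propositional valuation $M_\pi$ of all atoms in $S_B\cup\Lambda$.
The atom $h+c\bowtie0$ receives the truth value of
\[
t(h)+c\bowtie0\quad\text{if $h$ is tight at $\pi$},\qquad\qquad h(a_\pi)\bowtie0\quad\text{otherwise}.
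\]

\emph{Claim 1: $M_\pi$ satisfies $S_B$.}
The form of $0\le x_e$ is not tight, and the atom is true because $\xi_e>0$.
Consider an equation whose guard is true under $\pi$.
It holds at $a_\pi$, so the forms of its two inequalities are tight, and $c=0$.
They give a non-zero label to at most one vertex.
Hence $t(h)=0$ and both inequalities are true.
The form $\sum_iu_i-\sum_jv_j$ of the goal is tight and labels every vertex with $1$.
Its atom receives the truth value of $1\le0$, so the goal clause is true.

\emph{Claim 2: If $M_\pi$ falsifies $C\in\Lambda$, then all forms of $C$ are tight at $\pi$.}
Otherwise, the literals with tight forms make up a proper subclause of $C$.
By minimality, this subclause is false at some point $a$, which is integral in the case of LIA.
Consider the point $a+\lambda a_\pi$ for a large integer $\lambda$.
There, atoms with tight forms have the same truth value as at $a$, and all other atoms have the value given by $M_\pi$.
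So $C$ is false at this point, which contradicts its validity.

For $C\in\Lambda$, let $H(C)$ be the set of edges whose two ends are labelled differently by some form of $C$.

\emph{Claim 3: If some $M_\pi$ falsifies $C$, then $H(C)$ contains a matching of size $\kappa$.}
Otherwise, by K\H{o}nig's theorem, fewer than $\kappa$ vertices cover $H(C)$.
Deleting them from $B$ leaves a component $W$ with more than $|V|/2$ vertices and no edge of $H(C)$.
Every form $h$ of $C$ labels all of $W$ alike, so this label is $t(h)$.
As $W$ is connected and has at least two vertices, it contains a row $i$.
Consider the integral point where $u_i=1$ and all other constants are $0$.
At this point, every form $h$ of $C$ has the value $h[u_i]=t(h)$.
By Claim~2, the point agrees with $M_\pi$ on all atoms of $C$.
Thus it falsifies $C$, again a contradiction.

Now fix a lemma $C$ that is falsified by some $M_\pi$, and a matching as in Claim~3.
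For each edge $e=ij$ of the matching, $C$ has a form $h$ for which the coefficient of $pq$ in~\eqref{eq:he} is non-zero.
Then $h_e$ vanishes on at most three of the four values of $(p_i,q_j)$.
These pairs of symbols are disjoint.
By Claim~2, $C$ is therefore falsified by $M_\pi$ for at most a fraction $(3/4)^\kappa$ of all $\pi$.
By Claim~1, every $M_\pi$ falsifies some lemma of $\Lambda$.
Hence $|\Lambda|\ge(4/3)^\kappa$.
\end{proof}

\begin{corollary}[Separation]\label{cor:separation}
Modulo LRA or LIA, for infinitely many $n$ there is a ground clause set of size $O(n)$ that has a first-order aware ICLF refutation of polynomial size with $O(n)$ conflicts, while each of its ground certificates contains $2^{\Omega(n)}$ lemmas.
\end{corollary}
\begin{proof}
Apply Theorems~\ref{thm:upper} and~\ref{thm:lower} to the sparse graphs of Example~\ref{ex:robust}.
\end{proof}

The exponent is optimal up to a constant factor, since one lemma for each valuation of the input atoms always suffices.
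By Lemma~\ref{lem:runs}, ICLF itself needs refutations of exponential size on these sets if its theory solver returns only ground lemmas.
The whole gap is thus due to the variables in the theory lemmas.

\section{Simulation of Extended Resolution}\label{sec:simulation}
We now consider arbitrary ground clause sets modulo LRA.
Our circuits consist of NAND gates.
A gate $g$ with inputs $h$ and $h'$ is described by the \emph{gate clauses} $g\lor h$, $g\lor h'$ and $\neg g\lor\neg h\lor\neg h'$.
An \emph{extended resolution} refutation of a propositional clause set $F$ is a resolution refutation of $F$ together with the gate clauses of some circuit over the symbols of $F$.
This system is polynomially equivalent to extended Frege~\cite{CR79}.
It is \emph{polynomially bounded} if all unsatisfiable clause sets have refutations of polynomial size.

A theory lemma cannot relate a propositional symbol to a number.
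We therefore add this link to the input.

\begin{definition}[Indicator Extension]
Let $N$ be a ground LRA clause set with free constants $c_1,\dots,c_r$, and let $c_0$ denote the number $1$.
Take a fresh constant $m$ and a fresh constant $b_A$ for each atom $A$ of $N$.
The set $N^+$ consists of $N$, the \emph{bounds} $-m\le c_i$ and $c_i\le m$ for $0\le i\le r$, and the \emph{indicator clauses} $A\to b_A\doteq m$ and $\neg A\to b_A\doteq0$ for all $A$.
\end{definition}

The set $N^+$ is ground and has linear size, and every model of $N$ extends to a model of $N^+$.

Next we define a propositional encoding of $N$.
Let $\mathcal L$ consist of the arithmetic atoms of $N$, their negations, and an additional literal $0<1$ that always counts as true.
Each $L\in\mathcal L$ is equivalent to $f_L\ge0$ or to $f_L>0$, where $f_L=\sum_{i=0}^ra_{L,i}\,c_i$ has integer coefficients.
In the second case we call $L$ \emph{strict}.
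By Motzkin's transposition theorem, the literals that are true under a valuation of the atoms are unsatisfiable in LRA if and only if they have \emph{multipliers}.
These are natural numbers $\mu_L$ such that $\mu_L=0$ for all false $L$, $\mu_L>0$ for some strict $L$, and $\sum_La_{L,i}\,\mu_L=0$ for all $i$.
Multipliers can be computed in polynomial time whenever they exist~\cite{Sch86}.

\begin{definition}[Farkas Encoding]
Consider a polynomial-size circuit whose inputs are the atoms of $N$ and which has the following three parts.
\begin{enumerate}
\item The first part runs a fixed polynomial-time algorithm that outputs the bits $\mu_{L,j}$ of multipliers $\mu_L=\sum_j2^j\mu_{L,j}$ whenever there are any.
\item For each $i$, the second part computes the bits $P_{i,j}$ of $\sum_{L:\,a_{L,i}>0}a_{L,i}\,\mu_L$ and equally many bits $Q_{i,j}$ of $\sum_{L:\,a_{L,i}<0}|a_{L,i}|\,\mu_L$.
It adds shifted copies of the $\mu_L$ using full adders, pads with a gate of constant value $0$, and never discards a carry.
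\item The third part evaluates the following clauses in the direct way and outputs their conjunction at a gate $o$:
\[
\text{(V1)}\ \ \mu_{L,j}\to L,\qquad
\text{(V2)}\ \ P_{i,j}\leftrightarrow Q_{i,j},\qquad
\text{(V3)}\ \bigvee_{L\text{ strict},\ j}\mu_{L,j}.
\]
Here (V1) is omitted for the literal $0<1$.
\end{enumerate}
The propositional clause set $\Phi(N)$ consists of $N$, the gate clauses of this circuit, and $\neg o$.
\end{definition}

The gate $o$ is true exactly under the valuations that are inconsistent with LRA.
Hence $\Phi(N)$ is propositionally unsatisfiable if and only if $N$ is unsatisfiable in LRA.

\begin{theorem}[ICLF Simulates Extended Resolution]\label{thm:er}
Let $N$ be a ground LRA clause set.
If $\Phi(N)$ has an extended resolution refutation of size $s$, then $N^+$ has a first-order aware ICLF refutation whose size is polynomial in $s$ and the size of $N$.
\end{theorem}
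\begin{proof}
We construct a refutation and apply Lemma~\ref{lem:runs}.
Add the gates of the extended resolution refutation to the circuit of $\Phi(N)$.
A \emph{node} is an input or a gate of this circuit.
For terms $w$, $b$ and $t$, let
\[
\Prod(w;b,t)=\{-b\le w,\ \ w\le b,\ \ b-m\le t-w,\ \ t-w\le m-b\}.
\]
If $b=0$, these literals say that $w=0$ and $|t|\le m$.
If $b=m$, they say that $w=t$ and $|t|\le m$.

Every input $A$ already has a constant $b_A$.
For a gate $g$ with inputs $h$ and $h'$, we take a variable $b_g$ with the \emph{definition} $\Prod(m-b_g;b_h,b_{h'})$.
For a node $g$ and $0\le i\le r$, we take a variable $w_{g,i}$ with the definition $\Prod(w_{g,i};b_g,c_i)$.
It stands for the product of the bit $g$ and the number $c_i$.
We list the definitions of the $b_g$ in topological order, followed by those of the $w_{g,i}$, and let $K$ be the union of all definitions.
We translate an input $A$ to $[A]=A$ and a gate $g$ to the atom $[g]=(b_g=m)$, and extend this translation to clauses.

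\emph{Step 1: Nodes are Boolean.}
For every node $g$, we derive
\begin{equation}\label{eq:bool}
K_g\to b_g=0\lor b_g=m,
\end{equation}
where $K_g$ is the union of the definitions up to that of $b_g$, and is empty for an input.
For an input, this follows by cases from its indicator clauses.
For a gate, it follows by cases from~\eqref{eq:bool} for $h$ and $h'$: if $b_h=0$ then $b_g=m$, and if $b_h=m$ then $b_g=m-b_{h'}$.

Whenever a case analysis below concerns a constant number of nodes, its premises tacitly include $1\le m$, the clauses~\eqref{eq:bool} for these nodes, and the indicator clauses of the inputs among them.

\emph{Step 2: Gate clauses.}
For each gate clause $D$, the clause $K\to[D]$ follows by cases.
Consequently, a resolution derivation of a clause $D$ from $N$ and gate clauses can be copied line by line to a derivation of $K\to[D]$.

\emph{Step 3: The clause $\neg o$.}
Let $K_o=K\cup\{[o]\}$.
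For each clause $D$ in (V1)--(V3), there is a short resolution derivation of $\neg o\lor D$ from the gate clauses.
Step~2 gives $K_o\to[D]$.

Fix $i$.
For every full adder with inputs $g_1,g_2,g_3$, sum $g_4$ and carry $g_5$, we obtain
\[
K_o\to w_{g_1,i}+w_{g_2,i}+w_{g_3,i}=w_{g_4,i}+2w_{g_5,i}
\]
by cases, since $w_{g,i}$ equals $c_i$ if $g$ is true and $0$ otherwise.
In the same way we obtain $K_o\to w_{g,i}=0$ for the constant gate $g$, and $K_o\to w_{P_{i,j},i}=w_{Q_{i,j},i}$ from (V2).
Regard the nodes for a moment as indeterminates.
Because no carry is discarded, the expression
\[
\sum_j2^jP_{i,j}-\sum_j2^jQ_{i,j}-\sum_{L,j}a_{L,i}\,2^j\mu_{L,j}
\]
is a linear combination of the constant gate and the expressions $g_1+g_2+g_3-g_4-2g_5$.
The derived equations therefore imply $\sum_{L,j}a_{L,i}\,2^jw_{\mu_{L,j},i}=0$.

Let $s_{L,j}$ be the term $\sum_ia_{L,i}\,w_{\mu_{L,j},i}$.
Summing over $i$, we see that
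\begin{equation}\label{eq:zero}
K_o\to\sum_{L,j}2^js_{L,j}=0
\end{equation}
follows by cases, as each premise has only one literal outside the conclusion.
Under $K$, the term $s_{L,j}$ equals $f_L$ if $\mu_{L,j}$ is true and $0$ otherwise.
From (V1) we thus obtain $K_o\to0\le s_{L,j}$ for all $L$, and $K_o\to\neg[\mu_{L,j}]\lor0<s_{L,j}$ for strict $L$.
Together with~\eqref{eq:zero}, these give $K_o\to\neg[\mu_{L,j}]$ by cases, for each strict $L$ and each $j$.
Cuts with (V3) yield $K_o\to\bot$, which is the clause $K\to\neg[o]$.

\emph{Step 4: Removing the definitions.}
By Steps~2 and~3, we can copy the given refutation of $\Phi(N)$ and obtain $K\to\bot$.
We now remove the definitions from last to first by Lemma~\ref{lem:elim}.
The variable of the last remaining definition does not occur in the earlier ones.
For $w_{g,i}$, we split on $b_g=0$, substituting $0$ if this atom is true and $c_i$ otherwise.
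For $b_g$, we split on $b_h=0$, substituting $m$ if this atom is true and $m-b_{h'}$ otherwise.
The clauses required by the lemma follow by cases from the bounds and from~\eqref{eq:bool}, which is used for $g$ in the first situation and for $h$ and $h'$ in the second.
These premises involve only earlier definitions.
We end with $\bot$, and all four steps have polynomial size.
\end{proof}

Since $N\subseteq\Phi(N)$, the theorem applies in particular to extended resolution refutations of a propositional set $N$.
In this case it is tight.

\begin{theorem}[Extended Resolution Simulates ICLF]\label{thm:converse}
Let $F$ be a propositional clause set.
If $F^+$ has an ICLF refutation modulo LRA of size $s$, then $F$ has an extended resolution refutation of size polynomial in $s$.
\end{theorem}
\begin{proof}
We use the following form of a theorem of Cook~\cite{Coo75}, see~\cite[Chapter~9]{Kra95}.
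If the bounded arithmetic theory $S^1_2$ proves the soundness of a polynomial-time checkable propositional proof system, then extended Frege simulates that system with polynomial overhead.

Let a proof for $F$ be a refutation of $F^+$ in which every line is annotated with its justification.
A theory lemma is justified as follows.
Its negation is an unsatisfiable conjunction of literals.
Either this conjunction has complementary propositional literals, or its equations and inequalities are unsatisfiable, or, by convexity, it has a literal $t\ne t'$ such that they are inconsistent with each of $t<t'$ and $t'<t$.
In the last two cases we supply multipliers, which have polynomial size.
Such proofs can be checked in polynomial time, and by Lemma~\ref{lem:runs}, $F$ has one of size polynomial in $s$.

To prove soundness in $S^1_2$, assume that a valuation satisfies $F$ and that there is a proof with $l$ lines.
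Interpret $m$ as $1$, each $b_A$ as the truth value of $A$, and the remaining free symbols as $0$ or false.
This satisfies $F^+$.
Represent an assignment to the variables of the proof by integer numerators and a common positive denominator.
Its \emph{height} is the largest bit length of these numbers.
All terms are linear, so composing an assignment with a substitution from the proof increases the height by at most some $\beta\ge1$ that is polynomial in the size of the proof.

By induction on $i\le l$, every line $j\le i$ is true under all assignments of height at most $(l-j+1)\beta$.
For input clauses and cuts, the step is immediate.
For instances, it follows from the choice of $\beta$.
For theory lemmas, it follows by adding up the inequalities with their multipliers.
The statement is a $\Pi^b_1$ formula, $l$ is bounded by the length of the proof, and the steps use only elementary properties of sums and products of integers.
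The induction is therefore available in $S^1_2$.
It shows that $\bot$ is true, a contradiction.
\end{proof}

\begin{corollary}[Polynomial Boundedness]\label{cor:bounded}
ICLF has polynomial-size refutations of $N^+$ for all unsatisfiable ground LRA clause sets $N$ if and only if extended resolution is polynomially bounded.
In contrast, for infinitely many $n$ there is such a set $N$ of size $O(n)$ for which every ground certificate for $N^+$ contains $2^{\Omega(n)}$ lemmas.
\end{corollary}
\begin{proof}
The equivalence follows from Theorems~\ref{thm:er} and~\ref{thm:converse}.
For the second statement, we check that the proof of Theorem~\ref{thm:lower} extends to $S_B^+$.
Take a further integer $\xi_0>\sum_e\xi_e$, and extend $a_\pi$ by $m=\xi_0$ and $b_A=\delta_A\xi_0$.
Here $\delta_A\in\{0,1\}$ is the value of the atom $A$ of $S_B$ under $M_\pi$, which does not depend on the new coordinates.
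Call $h$ tight if the coefficients of all $\xi_e$ and of $\xi_0$ in $h(a_\pi)$ vanish.
Choose these numbers outside the finitely many hyperplanes that arise from all forms, all $\pi$ and all vectors $\delta$ of zeros and ones.

The bounds are true under $M_\pi$, because their forms are negative at $a_\pi$.
An indicator equation with a true guard has tight forms, all labels $0$ and $c=0$, so it is true as well.
This proves Claim~1.
Tightness still implies $h_e(p_i,q_j)=0$, and the rest of the proof is unchanged.
\end{proof}

\section{Other Theories}\label{sec:other}
For equality with uninterpreted functions (EUF), every unsatisfiable ground set has a certificate of polynomial size.
It consists of the instances of the equality axioms over the subterms of the input.
Corollary~\ref{cor:separation} therefore has no counterpart for EUF.
There is still an exponential gap to ground \emph{refutations}.

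\begin{definition}
Let $F$ be a clause set over propositional symbols $p_1,\dots,p_n$.
Take propositional symbols $r_i$, binary function symbols $f$ and $\nand$, and free constants $d_0,d_1,k_0,k_1,x_i,a_{i,0},a_{i,1}$.
The ground set $U(F)$ consists of $F$ and, for all $i$ and all $\alpha,\beta\in\{0,1\}$,
\begin{align*}
&d_0\ne d_1, && \nand(d_\alpha,d_\beta)=d_{1-\alpha\beta},\\
&\neg p_i\to x_i=a_{i,0}, && p_i\to x_i=a_{i,1},\\
&\neg r_i\to f(k_0,a_{i,\alpha})=d_\alpha, && r_i\to f(k_1,a_{i,\alpha})=d_\alpha.
\end{align*}
Refutations may use all terms over these symbols and further free constants.
\end{definition}

One of the terms $f(k_0,x_i)$ and $f(k_1,x_i)$ denotes the truth value of $p_i$, and $r_i$ determines which.
A ground term has to commit to $k_0$ or $k_1$, whereas a variable can leave the choice open.

\begin{theorem}[Separation for EUF]\label{thm:euf}
Let $F_n$ be the pigeonhole formula with $n+1$ pigeons and $n$ holes.
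Modulo EUF, $U(F_n)$ has a first-order aware ICLF refutation of polynomial size, while all its ground refutations have size $2^{n^{\Omega(1)}}$.
\end{theorem}
\begin{proof}
The formula $F_n$ has extended resolution refutations of polynomial size~\cite{Coo76}.
For every fixed depth, its Frege refutations of that depth have size $2^{n^{\Omega(1)}}$~\cite{KPW95,PBI93}.

For the upper bound, we repeat Steps~1, 2 and~4 of the proof of Theorem~\ref{thm:er}, with $d_0$ and $d_1$ in place of $0$ and $m$.
For each input $p_i$, take a variable $w_i$ with the definition $\{f(w_i,a_{i,0})=d_0,\ f(w_i,a_{i,1})=d_1\}$, and let $b_{p_i}$ be the term $f(w_i,x_i)$.
These definitions come first.
For each gate $g$, take a variable $b_g$ with the definition $\{b_g=\nand(b_h,b_{h'})\}$.
Under the definitions, the clauses $b_g=d_0\lor b_g=d_1$ and the translated gate clauses follow by cases.
Copying the extended resolution refutation gives $K\to\bot$.
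We remove each $b_g$ by substituting its defining term.
Then we remove each $w_i$ by Lemma~\ref{lem:elim}, with $L=r_i$ and $\theta_\alpha=\{w_i\mapsto k_\alpha\}$.

For the lower bound, take a ground refutation.
By congruence closure~\cite{NO80}, each theory lemma has a polynomial-size derivation by cuts from tautologies $A\lor\neg A$ and ground instances of reflexivity, symmetry, transitivity and congruence.
Insert these derivations, and let $s\ge2$ be the resulting size.

For valuations $\rho$ of the $r_i$ and $\pi$ of the $p_i$, define an algebra whose elements are the $d_\alpha$, $k_\alpha$, $a_{i,\alpha}$ and a new element $*$.
These constants denote themselves, $x_i$ denotes $a_{i,\pi(p_i)}$, and all other constants denote $*$.
Set $\nand(d_\alpha,d_\beta)=d_{1-\alpha\beta}$ and $f(k_{\rho(r_i)},a_{i,\alpha})=d_\alpha$, and let all other function values be $*$.
This algebra satisfies $U(F_n)\setminus F_n$.

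A term has the value $*$ if one of its subterms does, and the only term with the value $k_\alpha$ is $k_\alpha$.
So a compound term that contains $x_i$ has the value $*$ for every $\pi$, unless all its occurrences of $x_i$ lie in subterms $f(k_{\rho(r_i)},x_i)$.
For a given term, the latter holds for at most one value of $\rho(r_i)$.
For a uniformly random $\rho$, a term that contains more than $\log_2s$ different $x_i$ is therefore constantly $*$, except with probability less than $1/s$.
The refutation has at most $s$ terms.
Hence we can fix $\rho$ such that the value of each term depends on at most $\log_2s$ of the $p_i$.

Each equation is now a Boolean function of at most $2\log_2s$ of the $p_i$.
Replace it by the disjunctive normal form of this function, and replace the propositional symbols other than the $p_i$ by truth constants, using $\rho$ for the $r_i$.
The clauses of $F_n$ do not change, and cuts remain cuts.
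Every other initial clause becomes a valid formula of constant depth and size $s^{O(1)}$ in $O(\log s)$ symbols.
It has a Frege proof of constant depth and size $s^{O(1)}$ that goes through all valuations of these symbols.
We obtain a Frege refutation of $F_n$ of constant depth and size $s^{O(1)}$, so $s\ge2^{n^{\Omega(1)}}$.
\end{proof}

Both separations rely on non-ground clauses that are not equivalent to short ground clauses.
This is unavoidable.
We say that $\T$ has \emph{short projections} if the universal closure of every clause $C$ is equivalent in $\T$ to a ground clause $C^*$ of size polynomial in that of $C$.

Difference logic over the reals or the integers is an example.
Its atoms have the form $t\le t'+c$ or $t<t'+c$, where $c$ is a number and $t,t'$ are variables, free constants or $0$.
If $C$ is valid, any valid ground clause serves as $C^*$.
Otherwise, the negation of $C$ consists of propositional literals and a satisfiable system of difference constraints.
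Eliminating the variables leaves at most one bound for each ordered pair of constants, namely the length of a shortest path~\cite{DMP91}.

\begin{theorem}[No Speed-Up with Short Projections]\label{thm:dl}
Let $\T$ have short projections, as difference logic does.
If a ground clause set has an ICLF refutation of size $s$, then it has a ground refutation of size polynomial in $s$.
\end{theorem}
\begin{proof}
Take the refutation given by Lemma~\ref{lem:runs} and replace every line $C$ by $C^*$, where $C^*=C$ for ground lines.
Input clauses and $\bot$ are unchanged, and theory lemmas remain theory lemmas.
Instantiation and cut are sound for universal closures.
Hence every other line is entailed in $\T$ by at most two earlier lines.
Lemma~\ref{lem:cases} derives it from them in polynomially many ground lines.
\end{proof}

Several ingredients of our proofs come from earlier work.
That substitution can replace extension in Frege systems is due to Cook and Reckhow~\cite{CR79}, and Buss~\cite{Bus95} showed that substituting truth constants is enough.
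Lemma~\ref{lem:elim} applies this idea where a definition has to be a conjunction of theory literals.
The sets $\Prod$ are the linearization of products known from McCormick~\cite{McC76}, and the use of extra variables to describe a polyhedron with many facets is the idea of extended formulations~\cite{Yan91}.
Robere, Kolokolova and Ganesh~\cite{RKG18} simulate Frege proofs with ground EUF lemmas after adding truth tables to the input, and the table for $\nand$ in $U(F)$ follows them.
Hadarean, Horn and King~\cite{HHK15} count theory lemmas by means of valuations that no single lemma excludes together, for lemmas over the input atoms.
Projection as an inference rule was studied by Atserias, Kolaitis and Vardi~\cite{AKV04}.
Bryant, Battleman and Heule~\cite{BBH26} work in the direction opposite to Theorem~\ref{thm:er} and compile parameterized propositional lemmas into proofs with extension variables.

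\section{Conclusion}\label{sec:conclusion}
We showed that non-ground theory lemmas and non-ground learning increase the power of SMT calculi on quantifier-free input.
In linear arithmetic, linearly many conflicts can replace exponentially many ground lemmas.
On indicator extensions of LRA problems, ICLF is polynomially bounded exactly if extended resolution is.
There is also an exponential gain over ground refutations for EUF, and at most a polynomial one for difference logic.

These results bear on the question which non-ground explanations a theory solver should produce.
The lemmas in our runs require no new decision procedure, since a clause is valid exactly if its instance with distinct fresh constants is.
What matters is that the search introduces such constants together with suitable constraints, and that the explanations turn them back into variables.

The main open problem is how to choose these constraints automatically.
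Our runs also delete instances and delay propagations, as ICLF permits, and we have not shown that the bounds survive under the more rigid policies of current solvers.
Finally, Theorem~\ref{thm:converse} covers only propositional sets.
We do not prove that short ICLF refutations of $N^+$ yield short extended resolution refutations of $\Phi(N)$ when $N$ contains arithmetic.

\end{document}
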